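# The Faithfulness of Interventional TreeSHAP: How Good It Is and Why It Is Hard to Beat

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive explanation uses one score per feature to summarize the $2^d$ predictions obtained by mixing an input with a baseline. We measure it by its largest error over these predictions, and determine how close a polynomial-time method can come to the best explanation of a tree ensemble. On forests of depth $D$, the error of Interventional TreeSHAP is at most $\pi D/2+2$ times the optimum, whatever the number of features, trees or baselines. The same traversal with Banzhaf weights achieves $D+O(1)$, and also $O(\log M)$ for $M$ leaves and one baseline. Our main result is that these guarantees are essentially the limit of efficient computation. Under the randomized Exponential Time Hypothesis, no polynomial-time method achieves $o(D)$ or $o(\log M)$. Under the noisy 3-XOR hypothesis, none achieves less than $D-2$, and we find the exact threshold for explanations with pairwise interactions. It follows that adding up TreeSHAP values is, up to a constant, the best efficient way to approximate the Shapley values of all feature groupings with a single attribution.

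**Keywords:** TreeSHAP, Faithfulness, Banzhaf Values, Feature Groups, Hardness of Approximation

## 1. Introduction

Interventional TreeSHAP (Lundberg et al., 2020) is a standard tool for explaining tree ensembles. Laberge and Pequignot (2022) proved that it returns Shapley values, and carried their proof over to Shapley-Taylor indices and to groups of features. Later work has made the computation much faster (e.g., Wettenstein et al., 2026).

Users routinely add these scores together. They read the total over a set of features as the effect of changing that set, or as the importance of the group. Neither reading is exact. For example, the scores of one-hot columns do not add up to the Shapley value of the categorical feature (Amoukou et al., 2022), which Laberge and Pequignot compute with a separate algorithm. Part of the error is unavoidable, because features interact. We want to know how much of it is the fault of TreeSHAP, and whether another algorithm could remove it.

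For an *average* error over coalitions the answer is classical: Shapley and Banzhaf values each solve a least-squares problem (Charnes et al., 1988; Hammer and Holzman, 1992; Tsai et al., 2023). An average says little about the particular set that a user selects, such as the top-ranked features. We therefore take the *largest* error, which is a quantitative form of the sensitivity-$n$ requirement of Ancona et al. (2018).

It is known that each individual Shapley value moves by at most $2\varepsilon$ under a uniform perturbation of size $\varepsilon$ (see Günther et al., 2026), but these errors can accumulate over features. The closest earlier work concerns approximately modular set functions. Given black-box access to an arbitrary game, one can come within a factor $O(\sqrt d)$ of the best additive approximation, and polynomially many queries cannot beat $\Omega(\sqrt d/\log d)$ (Chierichetti et al., 2015; Feige et al., 2017). That lower bound does not concern an algorithm that reads the trees. Likewise, the negative results of Li et al. (2026) concern attributions that are linear in the game, and they motivate nonlinear ones. To our knowledge, no dimension-free guarantee for TreeSHAP and no lower bound against all efficient methods were known for this problem.

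We make three contributions.

1. We bound the ratio between the error of TreeSHAP and the optimal error, in terms of depth and in terms of size, and show that both bounds are tight.
2. We prove matching conditional lower bounds for **every** polynomial-time method, linear or not, with full access to the forest. This is the main result.
3. We extend both sides to pairwise interactions and to groups of features.

The table gives the ratios for additive explanations.

| Method | Depth at most $D$ | At most $M$ leaves, one baseline |
|---|---|---|
| Interventional TreeSHAP | $(\pi/2+o(1))D$ | $\Theta(\log^2M)$ |
| Same traversal, Banzhaf weights | $\le 1+\sqrt{D^2+1}$ | $\le 2+5\ln(M+2)$ |
| Any polynomial-time method, under randomized ETH | not $o(D)$ | not $o(\log M)$ |
| Any polynomial-time method, under noisy 3-XOR | $\ge 4\lfloor (D+1)/4\rfloor$ | |

At depth 7, for instance, the last hypothesis places the best efficient ratio between $8$ and $8.08$.

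**Sections 2 and 3** define faithfulness and describe the games of forests. **Section 4** proves the guarantees and **Section 5** the hardness results. Interactions and groups are treated in **Sections 6 and 7**.

## 2. Feature Attributions as Approximations

### 2.1 Games and Explanations

We identify a coalition $S\subseteq[d]=\{1,\dots,d\}$ with the vector $s\in\{-1,1\}^d$ that has $s_i=1$ exactly when $i\in S$. A game $\nu$ is then a multilinear polynomial
$$\nu(s)=\sum_{J\subseteq[d]}\hat\nu(J)\chi_J(s),\qquad \chi_J(s)=\prod_{i\in J}s_i .$$
Its value at a point of $[-1,1]^d$ is its expectation over independent signs with those means. Hence $\|\nu\|:=\max_S|\nu(S)|$ also bounds $|\nu|$ on $[-1,1]^d$. In these coordinates, the formula of Owen (1972) for the Shapley values reads
$$\phi_i(\nu)=\int_{-1}^1\partial_i\nu(t\mathbf 1)\,dt. \tag{1}$$

An *explanation of order $k$* is a game $q$ of degree at most $k$. Those of order one are the additive explanations $q(S)=c+\sum_{i\in S}\psi_i$. By efficiency, the Shapley explanation is
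$$\mathrm{Sh}\,\nu\,(S):=\nu(\emptyset)+\sum_{i\in S}\phi_i(\nu)=\frac{\nu(\mathbf 1)+\nu(-\mathbf 1)}2+\frac12\sum_i\phi_i(\nu)s_i. \tag{2}$$
The Banzhaf explanation of order $k$ is $\mathrm B_k\nu:=\sum_{|J|\le k}\hat\nu(J)\chi_J$. The scores of $\mathrm B_1\nu$ are the Banzhaf values $2\hat\nu(\{i\})$. Those of $\mathrm B_k\nu$ are the Faith-Banzhaf indices of Tsai et al. (2023).

**Definition 1 (Faithfulness Ratio).** Let $E_k(\nu)$ be the minimum of $\|\nu-q\|$ over explanations $q$ of order $k$. A method of order $k$ has *ratio $\rho$* on a class of inputs if, on each of them, it returns an explanation $q$ of order $k$ with
$$\|\nu-q\|\le\rho\,E_k(\nu).$$
A randomized method must do so with probability at least $2/3$. The order is one unless stated otherwise.

If $\Pi$ is a linear map that fixes every explanation of order $k$, and $q^*$ is optimal, then
$$\nu-\Pi\nu=r-\Pi r,\qquad\text{where } r=\nu-q^*\text{ and }\|r\|=E_k(\nu). \tag{3}$$
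This applies to $\mathrm{Sh}$ and to $\mathrm B_k$.

As a small example, take $\nu=s_1s_2s_3$. Every additive $q$ satisfies $\mathbb E[(\nu-q)\nu]=1$ for uniform $s$, so $E_1(\nu)=1$, attained by $q=0$. All Shapley values equal $2/3$, and $\mathrm{Sh}\,\nu=(s_1+s_2+s_3)/3$ has error $4/3$. If features 1 and 2 are merged into one player, that player is a dummy, although their scores add up to $4/3$.

### 2.2 Classical Tools

We write $T_L$ and $U_L$ for the Chebyshev polynomials of the first and second kind. We use three inequalities (see Borwein and Erdélyi, 1995). Let $g$ be a real trigonometric polynomial with $|g|\le1$, and let $p$ be a real polynomial with $|p|\le1$ on $[-1,1]$, both of degree at most $D$.

- **(Bernstein–Szegő)** $g'(\theta)^2+D^2g(\theta)^2\le D^2$. In particular $|g'|\le D$.
- **(Markov)** $|p'|\le D^2$ on $[-1,1]$.
- **(Coefficients)** The coefficients of $p$ satisfy $\sum_j|p_j|\le4^D$. This follows from Bernstein's bound $|p|\le(1+\sqrt2)^D$ on the unit circle, Parseval's identity and Cauchy–Schwarz.

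**Lemma 2 (Sampling Monomials).** *Let $Z=w\chi_J$, where $(w,J)$ is random and $|w|\le W$. With probability at least $0.99$, the average $\bar Z$ of $\lceil2W^2(d+6)/\eta^2\rceil$ independent copies satisfies $\|\bar Z-\mathbb EZ\|\le\eta$.*

**Proof.** By Hoeffding's inequality, the bound fails at a given $s$ with probability at most $2e^{-d-6}$. Sum over the $2^d$ points. ∎

## 3. The Games of Tree Ensembles

A forest $h$ is a sum of binary decision trees, with axis-parallel splits and rational leaf values. We let $D\ge1$ bound the depth and $M$ bound the total number of leaves. Given an input $x$ and baselines $z^{(1)},\dots,z^{(m)}$, the interventional game is
$$\nu(S)=\frac1m\sum_{j=1}^m h\big(x_S,z^{(j)}_{[d]\setminus S}\big).$$
A method receives $h$, $x$ and the baselines, and polynomial time refers to the length of this input.

A *conjunction* is a game $\mathbb 1(S_X\subseteq S,\ S_Z\cap S=\emptyset)$ with $S_X$ and $S_Z$ disjoint. Its width is $|S_X|+|S_Z|$. Part (a) below is the structural observation of Laberge and Pequignot (2022).

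**Lemma 3 (Forest Games).**

*(a) The interventional game is a linear combination of at most $mM$ conjunctions of width at most $D$. In particular, it has degree at most $D$.*

*(b) Take $x=\mathbf 1$ and the single baseline $-\mathbf 1$. A conjunction of width $w$ is the game of a tree with $w+1$ leaves. A rational combination of $N$ monomials $\chi_J$ with $|J|\le D$ is the game of a forest of depth at most $D$ with at most $N2^D$ leaves.*

**Proof.** (a) Fix a leaf and a baseline $z$. Let $S_X$ be the features on which $z$ violates a test on the path to the leaf, and let $S_Z$ be those on which $x$ does. The mixed point reaches the leaf exactly when $S_X\subseteq S$ and $S_Z\cap S=\emptyset$. If the two sets meet, this never happens.

(b) The mixed point is $s$ itself. Test the literals of a conjunction one after another, and use a complete tree on $J$ for $\chi_J$. ∎

A conjunction of width $w$ has coefficient $2^{-w}(-1)^{|J\cap S_Z|}$ on $\chi_J$ when $J\subseteq S_X\cup S_Z$, and zero otherwise. So $\mathrm B_1\nu$ and $\mathrm B_2\nu$ are computed by the TreeSHAP traversal with different weights at the leaves.

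## 4. The Faithfulness of Interventional TreeSHAP

### 4.1 The Guarantee

By Equations 1–3, it suffices to control the gradient of the residual $r$ along the diagonal. The first bound below is a Bernstein inequality on the cube, of the kind used by Filmus et al. (2016). The second combines it with a random restriction (Furst et al., 1984), and does not depend on the depth or on the leaf values.

**Lemma 4 (Diagonal Gradient).** *Let $r$ have degree at most $D$ and be the sum of an additive game and a linear combination of $N$ conjunctions. Put $K=5\ln(N+2)$. For $|t|<1$,*
$$\|\nabla r(t\mathbf 1)\|_1\le\|r\|\,\min\Big\{\frac D{\sqrt{1-t^2}},\ \frac K{1-|t|}\Big\}.$$

**Proof.** Write $t=\cos\theta$ and let $\epsilon_i\in\{-1,1\}$ be the sign of $\partial_ir(t\mathbf 1)$. The function
$$g(\alpha)=r\big(\cos(\theta+\epsilon_1\alpha),\dots,\cos(\theta+\epsilon_d\alpha)\big)$$
is a trigonometric polynomial of degree at most $D$, bounded by $\|r\|$. Since $|g'(0)|=\sqrt{1-t^2}\,\|\nabla r(t\mathbf 1)\|_1$, the first bound follows.

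For the second, we may assume $t\le0$, after replacing $s$ by $-s$ if needed. Put $\tau=(1+t)/2\le1/2$. Draw independent $\omega_i$ equal to $0$, $1$ and $-1$ with probabilities $\tau$, $\tau/2$ and $1-3\tau/2$, so that $\mathbb E\omega_i=t$. Let $r_\omega$ be the game obtained by fixing $s_i=\omega_i$ whenever $\omega_i\ne0$. The polynomial $\partial_ir$ is multilinear and does not involve $s_i$, so
$$\partial_ir(t\mathbf 1)=\tau^{-1}\,\mathbb E\big[\partial_ir(\omega)\,\mathbb 1(\omega_i=0)\big].$$
Summing absolute values and applying the first bound to $r_\omega$ at the origin gives
$$\|\nabla r(t\mathbf 1)\|_1\le\tau^{-1}\,\mathbb E\|\nabla r_\omega(0)\|_1\le\tau^{-1}\|r\|\ \mathbb E\deg r_\omega .$$

For each conjunction, let $Y=0$ if $\omega$ falsifies one of its literals, and let $Y=(3/2)^{\#\text{free literals}}$ otherwise. A literal is free with probability $\tau$ and falsified with probability at least $\tau/2$. By independence, $\mathbb EY$ is a product of factors that are each at most $(1-3\tau/2)+3\tau/2=1$.

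Now $(3/2)^{\deg r_\omega}\le3/2+\sum Y$, where the sum runs over the conjunctions. Jensen's inequality gives $\mathbb E\deg r_\omega\le\log_{3/2}(N+2)$. We conclude because $\tau^{-1}=2/(1-|t|)$ and $2/\ln(3/2)<5$. ∎

**Theorem 5 (Near-Optimal Faithfulness).** *Let $\nu$ be a linear combination of $N$ conjunctions of width at most $D$, such as an interventional game with $N=mM$. With $K=5\ln(N+2)$ and $\ln^+=\max(\ln,0)$,*
$$\|\nu-\mathrm{Sh}\,\nu\|\le\Big(2+\min\Big\{\frac\pi2D,\ 2K\Big(1+\ln^+\frac DK\Big)\Big\}\Big)E_1(\nu),$$
$$\|\nu-\mathrm B_1\nu\|\le\min\big\{1+\sqrt{D^2+1},\ 2+K\big\}\,E_1(\nu).$$

**Proof.** Take $r$ as in Equation 3. There is nothing to prove if $r=0$, so scale it to $\|r\|=1$. Equations 1 and 2 and Lemma 4 give
$$\|r-\mathrm{Sh}\,r\|\le2+\int_0^1\min\Big\{\frac D{\sqrt{1-t^2}},\frac K{1-t}\Big\}dt .$$
The integral is at most $\pi D/2$, which is less than $2K$ when $D\le K$. When $D>K$, put $y=1-t$, use $1-t^2\ge y$, and split at $y=(K/D)^2$. The two parts are at most $2K$ and $2K\ln(D/K)$.

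For the Banzhaf explanation, fix $s$ and let $p(\lambda)=r(\lambda s)$. Then $|p|\le1$ on $[-1,1]$ and
$$(r-\mathrm B_1r)(s)=p(1)-p(0)-p'(0).$$
Lemma 4 at $t=0$ gives $|p'(0)|\le K$. Bernstein–Szegő, applied to $p(\cos\theta)$ at $\pi/2$, gives $p(0)^2+p'(0)^2/D^2\le1$. Hence $|p(0)+p'(0)|\le\sqrt{1+D^2}$ by Cauchy–Schwarz. ∎

The theorem also covers RuleFit models, since their linear terms only add an additive game.

### 4.2 Tightness for Shapley Values

**Lemma 6 (Two-Block Games).** *Let $R(a,b)$ be a polynomial of total degree at most $D$, with $|R|\le1$ on $[-1,1]^2$. Split $[d]$ into halves $G$ and $G'$, and let $\nu(s)$ be $R$ evaluated at the means of $s$ over $G$ and $G'$. Then $\|\nu\|\le1$ and $\deg\nu\le D$. As $d\to\infty$, the coefficients of the polynomial $\nu(a\mathbf 1_G,b\mathbf 1_{G'})$ converge to those of $R$.*

**Proof.** Only the last claim needs an argument. The polynomial in question is the expectation of $R$ at two sample means. It has degree at most $D$, and it converges pointwise to $R$ by the law of large numbers. ∎

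**Proposition 7.** *The worst-case ratio of Interventional TreeSHAP is $(\pi/2+o(1))D$ at depth $D$. It is $\Theta(\log^2M)$ for $M$ leaves and one baseline.*

**Proof.** The upper bounds follow from Theorem 5, since the depth is less than $M$. For the lower bounds, note that every set $H$ satisfies
$$\|\nu-\mathrm{Sh}\,\nu\|\ge\Big|\sum_{i\in H}\phi_i(\nu)\Big|-2\|\nu\|,\qquad\text{while } E_1(\nu)\le\|\nu\|. \tag{4}$$

*Depth.* Fix $\varepsilon>0$. Let $w(a)$ be $1-a^2$ times a partial Taylor sum of $(1-a^2)^{-1/2}$. Then $\zeta(\theta)=w(\cos\theta)/\sin\theta$ lies in $[0,1]$, and $\int_0^\pi\zeta>\pi-\varepsilon$ once the partial sum is long enough. Put $F=wU_{L-1}$ and
$$R(a,b)=F(a)T_L(b)-T_L(a)F(b).$$
Since $F(\cos\theta)=\zeta(\theta)\sin L\theta$, we have $F^2+T_L^2\le1$, and so $|R|\le1$. In the game of Lemma 6, Equation 1 shows that $\sum_{i\in G}\phi_i$ tends to
$$\int_{-1}^1\partial_aR(t,t)\,dt=-2\int_{-1}^1T_L'F\,dt=-2L\int_0^\pi\zeta(\theta)\sin^2L\theta\,d\theta .$$
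Here we integrated by parts, using $F(\pm1)=0$. By the Riemann–Lebesgue lemma, the absolute value exceeds $(\pi-\varepsilon)L$ for large $L$. The degree of $R$ is $2L+O_\varepsilon(1)$, so Equation 4 and Lemma 3(b) give the claim.

*Size.* We build a sparse game with a large diagonal gradient, and then repeat it at many scales. Let $L\equiv1\pmod 4$ and
$$R(a,b)=T_L\big((a-b)/2\big)=\sum_{j,k}c_{jk}a^jb^k.$$
Then $\sum|c_{jk}|\le4^L$ and $\partial_aR(t,t)=L/2$.

Take two sets $G,G'$ of $2L^24^L$ variables each. Consider a product of $j$ random distinct variables of $G$ and $k$ random distinct variables of $G'$. At any vertex with block means $a,b$, its expectation is within $L^2/|G|=4^{-L}/2$ of $a^jb^k$, by comparison with sampling with replacement. By Lemma 2, some average of $2^{O(L)}$ such products is therefore within $4^{-L}$ of $a^jb^k$ at every vertex. Substituting these averages into $R$ yields a game $g$ of degree at most $L$, with $2^{O(L)}$ monomials, such that
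$$\|g\|\le2,\qquad g(a\mathbf 1_G,b\mathbf 1_{G'})=R(a,b).$$

For $j=1,\dots,L$, form a copy $g_j$ of $g$ in which every variable is replaced by a fresh block of $2^j$ features. The variable equals $1$ if the whole block lies in $S$, and $-1$ otherwise. Take $2^{L+1}$ further features, and let $A_j$ indicate that the first $2^j$ of them lie in $S$. Define
$$\nu=\sum_{j=1}^L(A_j-A_{j+1})\,g_j .$$
The factors $A_j-A_{j+1}$ indicate disjoint events, so $\|\nu\|\le2$. The game expands into $2^{O(L)}$ conjunctions of width $2^{O(L)}$, so $M=2^{O(L)}$.

Let $H$ be the union, over all copies, of the blocks that replace variables of $G$. In the $j$th term of Equation 1, substitute $y=((1+t)/2)^{2^j}$. The factor $A_j-A_{j+1}$ has mean $y-y^2$, and each variable of $g_j$ has mean $2y-1$. Hence
$$\sum_{i\in H}\phi_i(\nu)=\sum_{j=1}^L\int_0^1(y-y^2)\cdot\frac L2\cdot2\,dy=\frac{L^2}6 .$$
Equation 4 gives a ratio of at least $L^2/12-2=\Omega(\log^2M)$. ∎

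## 5. The Limits of Efficient Attribution

### 5.1 Hiding an Additive Explanation

We will build forests that have a very good additive explanation which cannot be found efficiently. For $\sigma\in\{-1,1\}^d$, let $u(s)=\langle\sigma,s\rangle/d$. For a univariate polynomial $p$, let $p_{>k}$ be the sum of its terms of degree above $k$.

If $p=T_L$ with $L$ odd, then $p_{>1}(u)$ is within $1$ of the large additive game $\pm Lu$. Yet it involves only $u^3,u^5,\dots$, and these powers can sometimes be approximated without knowing $\sigma$.

**Lemma 8 (Hidden Direction).** *Let $|p|\le1$ on $[-1,1]$ and $\Lambda=|p_{>k}(1)|$. Suppose that $\|\nu-q\|\le\rho E_k(\nu)$.*

1. *If $\|\nu\|\le\eta$, then $\|q\|\le(1+\rho)\eta$.*
2. *If $\|\nu-p_{>k}(u)\|\le\eta$ for some $\sigma$, then $\|q\|\ge\Lambda-\rho-(1+\rho)\eta$.*

**Proof.** In the first case $E_k(\nu)\le\eta$. In the second, $p_{>k}(u)-p(u)$ is an explanation of order $k$, so $E_k(\nu)\le1+\eta$. Since $u(\sigma)=1$, we get $|q(\sigma)|\ge\Lambda-\eta-\rho(1+\eta)$. ∎

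For additive $q$, the norm $\|q\|=\sum_{|J|\le1}|\hat q(J)|$ is easy to compute. A method of ratio below $\Lambda$ therefore tells the two cases apart when $\eta$ is small. We now give two constructions in which this is hard.

### 5.2 The Sharp Constant

**Hypothesis (Noisy 3-XOR).** There is a rational $\beta\in(0,1)$ such that the following holds for every integer $C\ge1$. Draw $Cd$ independent uniform ordered triples $(i,j,l)$ of distinct elements of $[d]$, each with a label $y\in\{-1,1\}$.

- In the *null* case, the labels are independent and uniform.
- In the *planted* case, a uniform $\sigma$ is drawn, and $y$ is $\sigma_i\sigma_j\sigma_l$ times an independent sign of mean $\beta$.

No randomized polynomial-time algorithm identifies the case with probability at least $2/3$ in both cases for all large $d$.

This is a standard assumption, also called sparse learning parity with noise, which goes back to Feige (2002) and Alekhnovich (2003). The view of such a sample as a noisy copy of $\sigma^{\otimes3}$ appears in Barak and Moitra (2016).

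**Lemma 9 (Powers from 3-XOR).** *For every $D\ge3$ and $\varepsilon>0$, there is a constant $C$ with the following property. From a sample of size $Cd$, one can compute in polynomial time games $g_3,\dots,g_D$, where $g_j$ has degree at most $j$ and $O(d)$ monomials. For large $d$, with probability at least $0.98$, they all satisfy $\|g_j\|\le\varepsilon$ in the null case, and $\|g_j-u^j\|\le\varepsilon$ in the planted case.*

**Proof.** Let $\theta=0$ in the null case and $\theta=1$ in the planted case. Put $\varepsilon'=\varepsilon/(D(2/\beta)^D)$ and
$$\mathcal T(v,v',v'')=\frac1{\beta Cd}\sum_{(i,j,l,y)}y\,v_iv'_jv''_l .$$
On sign vectors, its expectation given $\sigma$ is $\theta\,u(v)u(v')u(v'')+O(1/d)$. By Hoeffding's inequality, the probability that some triple of sign vectors deviates from this by more than $\varepsilon'/3$ is at most $2\cdot8^d\exp(-Cd\beta^2\varepsilon'^2/18)$. This tends to zero when $C$ is large.

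For each $i$, keep only the first $2C$ triples that start with $i$. The number $X$ of triples starting with $i$ has mean $C$ and variance at most $C$. Since $(X-2C)^+\le(X-C)^2/(4C)$, we discard at most $d/4$ triples in expectation, and at most $25d$ with probability $0.99$. This changes $\mathcal T$ on sign vectors by at most $25/(\beta C)\le\varepsilon'/3$, for $C$ large. By trilinearity, the trimmed form satisfies
$$|\mathcal T(v,v',v'')-\theta\,u(v)u(v')u(v'')|\le\varepsilon'\|v\|_\infty\|v'\|_\infty\|v''\|_\infty \tag{5}$$
for all real vectors.

With $e_i$ the standard basis vectors, define
$$v^{(1)}=s,\qquad v^{(j+1)}_i=d\,\mathcal T(e_i,v^{(j)},s),\qquad g_j=\mathcal T(s,v^{(j-2)},s).$$
Each entry of $v^{(j)}$ has degree at most $j$ and at most $(2C)^{j-1}$ monomials. Because of the trimming, $\|v^{(j)}\|_\infty\le(2/\beta)^{j-1}$.

In the null case, Equation 5 gives $\|g_j\|\le\varepsilon$ at once. In the planted case, $u(v^{(j+1)})=\mathcal T(\sigma,v^{(j)},s)$ is within $\varepsilon'(2/\beta)^D$ of $u(v^{(j)})u(s)$. By induction, $u(v^{(j)})$ is within $(j-1)\varepsilon'(2/\beta)^D$ of $u(s)^j$. One more use of Equation 5 gives $\|g_j-u^j\|\le\varepsilon$. ∎

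**Theorem 10 (Sharp Hardness).** *Assume the noisy 3-XOR hypothesis and fix $D\ge3$. No randomized polynomial-time method has a constant ratio $\rho<4\lfloor(D+1)/4\rfloor$ on forests of depth at most $D$, even with one baseline and $O(d)$ leaves.*

**Proof.** Let $L=4\lfloor(D+1)/4\rfloor-1\le D$ and $p=T_L$. This polynomial is odd and $p'(0)=-L$. So $p_{>1}$ has only terms of degree at least three, and $\Lambda=L+1$.

Choose $\eta>0$ with $2(1+\rho)\eta<\Lambda-\rho$. Apply Lemma 9 with $\varepsilon=4^{-D}\eta$, and set $\nu=\sum_{j\ge3}p_jg_j$. By Lemma 3(b), this is the game of a forest of the stated depth and size. With probability at least $0.98$, it falls under case 1 of Lemma 8 for a null sample, and under case 2 for a planted one. The value of $\|q\|$ separates the two cases. A majority vote over a constant number of runs of the method then contradicts the hypothesis. ∎

### 5.3 Hardness from a Worst-Case Assumption

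The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$.

Here the hidden vector $\sigma$ will be an error-correcting encoding of a satisfying assignment. Encoding a witness so that weak correlation reveals it is an idea found in Kumar and Sivakumar (1999). The difficulty in our setting is that a forest cannot run a decoder. Instead we sum over all $2^n$ assignments, suppress the wrong ones with a low-degree filter, and show that the sum is the expectation of a random monomial.

The filter is a small-error approximation of the AND function, as in Buhrman et al. (1999). We include a construction for completeness.

**Lemma 11 (Filter).** *For all integers $C\ge1$ and all $\delta>0$, there is $\lambda>0$ such that the following holds for large $n$. Given a 3-CNF with $n$ variables and at most $Cn$ clauses, one can compute in time $2^{\delta n}\mathrm{poly}(n)$ an expansion*
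$$V(\alpha)=\sum_{y\in\mathcal Y}\hat V(y)(-1)^{y\cdot\alpha},\qquad\mathcal Y\subseteq\mathbb F_2^n,\quad|\mathcal Y|\le2^{\delta n},\quad|\hat V(y)|\le1,$$
*such that $V=1$ on satisfying assignments and $|V|\le2^{-\lambda n}$ on all others.*

**Proof.** Let $\kappa=Cn$. For a small $\gamma>0$, put $\kappa_0=\lceil\gamma\kappa\rceil$ and $L=\lceil\sqrt\gamma\,(\log_2(e/\gamma)+2)\kappa\rceil$. Define
$$A(t)=\prod_{j=1}^{\kappa_0}\Big(1-\frac tj\Big)\cdot\frac{T_L\big((\kappa-t)/(\kappa-\kappa_0)\big)}{T_L\big(\kappa/(\kappa-\kappa_0)\big)} .$$
Then $A(0)=1$, and $A$ vanishes at $1,\dots,\kappa_0$.

At an integer $t$ with $\kappa_0<t\le\kappa$, the product has absolute value $\binom{t-1}{\kappa_0}\le(e/\gamma)^{\gamma\kappa+1}$. The numerator has absolute value at most $1$. The denominator is at least $\frac12(1+\sqrt\gamma)^L\ge\frac122^{L\sqrt\gamma}$. So $|A(t)|\le(2e/\gamma)2^{-2\gamma\kappa}\le2^{-\gamma n}$ for large $n$.

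Let $V(\alpha)$ be $A$ applied to the number of clauses that $\alpha$ violates. Its degree is at most $3(\kappa_0+L)$. Choose $\gamma$ so small that the Hamming ball $\mathcal Y$ of this radius has at most $2^{\delta n}$ points, and let $\lambda=\gamma$. Horner's rule computes the expansion without leaving $\mathcal Y$. Finally, $|\hat V|\le1$ because $|V|\le1$. ∎

Now let $n=b\ell$ and $Q=2^\ell$, and identify the field $\mathbb F_Q$ with $\mathbb F_2^\ell$ as a vector space. An assignment $\alpha\in\mathbb F_2^n$ lists the coefficients of a polynomial $P_\alpha$ over $\mathbb F_Q$ of degree less than $b$. We use $d=Q^2$ features, indexed by pairs $(a,c)\in\mathbb F_Q\times\mathbb F_2^\ell$. We encode $\alpha$ by the Reed–Solomon–Hadamard codeword
$$\sigma^\alpha_{a,c}=(-1)^{c\cdot P_\alpha(a)} .$$

**Lemma 12 (Powers from a Formula).** *Suppose that the formula of Lemma 11 has at most one satisfying assignment, and let $2b\le j\le Q$. Given $\hat V$, one can sample in time $2^{\delta n}\mathrm{poly}(n,j)$ a weighted monomial $Z_j$ of degree $j$, whose weight is at most $2^{\delta n}$ in absolute value, with the following properties.*

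1. *If the formula is unsatisfiable, then $\|\mathbb EZ_j\|\le2^{-\lambda n}$.*
2. *If $\alpha^*$ satisfies it, then $\|\mathbb EZ_j-u^j\|\le2^{-\lambda n}+j^2/Q$, where $u$ is defined by $\sigma=\sigma^{\alpha^*}$.*

**Proof.** For a sign vector $s$, let $\hat s_a(\xi)=Q^{-1}\sum_cs_{a,c}(-1)^{c\cdot\xi}$. Parseval's identity gives $\sum_\xi\hat s_a(\xi)^2=1$. With $a_1,\dots,a_j$ uniformly random and distinct, define
$$g_j(s)=\mathbb E_{a_1,\dots,a_j}\sum_{\alpha\in\mathbb F_2^n}V(\alpha)\prod_{i=1}^j\hat s_{a_i}\big(P_\alpha(a_i)\big). \tag{6}$$
By interpolation, evaluating $P_\alpha$ at any $b$ distinct points is an $\mathbb F_2$-linear bijection from $\mathbb F_2^n$ to $\mathbb F_Q^b$. We use this fact twice.

*The value of $g_j$.* For any $b$ distinct points, the bijection and Parseval's identity give
$$\sum_\alpha\prod_{i=1}^b\hat s_{a_i}(P_\alpha(a_i))^2=1 .$$
In Equation 6, apply Cauchy–Schwarz to the first $b$ factors and the next $b$ factors, and bound the remaining ones by $1$. This gives
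$$\sum_\alpha\prod_{i=1}^j\big|\hat s_{a_i}(P_\alpha(a_i))\big|\le1 .$$
So all the non-satisfying assignments together contribute at most $2^{-\lambda n}$ in absolute value.

The term of $\alpha^*$, if there is one, is $\mathbb E\prod_i\hat s_{a_i}(P_{\alpha^*}(a_i))$. With independent points $a_i$ it would equal $u(s)^j$, because $u(s)=\mathbb E_a\hat s_a(P_{\alpha^*}(a))$. Independent points collide with probability at most $j^2/(2Q)$, so the difference is at most $j^2/Q$. Thus $g_j$ satisfies the two stated bounds.

*Sampling $g_j$.* Fix the points $a_i$ and a vector $y\in\mathcal Y$. Expanding each $\hat s_{a_i}$ and summing over $\alpha$ gives
$$\sum_\alpha(-1)^{y\cdot\alpha}\prod_i\hat s_{a_i}(P_\alpha(a_i))=\frac{2^n}{Q^j}\sum_{(c_1,\dots,c_j)\in\mathcal C}\ \prod_is_{a_i,c_i},$$
where $\mathcal C$ is the set of tuples such that $\sum_ic_i\cdot P_\alpha(a_i)=y\cdot\alpha$ for all $\alpha$.

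By the bijection, every choice of $c_{b+1},\dots,c_j$ extends to exactly one tuple in $\mathcal C$, which Gaussian elimination finds. Hence $|\mathcal C|=Q^j/2^n$, and the right-hand side is an average over $\mathcal C$. Draw distinct points $a_i$, a vector $y\in\mathcal Y$ and a tuple in $\mathcal C$ uniformly, and output
$$Z_j=|\mathcal Y|\,\hat V(y)\prod_{i=1}^js_{a_i,c_i}.$$
Then $\mathbb EZ_j=g_j$. ∎

Only the powers $j\ge2b$ are available, so we need a substitute for the Chebyshev polynomial.

**Lemma 13 (Polynomial with a Gap).** *Fix $b\ge1$. For large $D$, one can compute in time $\mathrm{poly}(D)$ an odd rational polynomial $p$ of degree at most $D$, with $|p|\le1$ on $[-1,1]$, such that $p_{>1}$ has only terms of degree above $2b$ and $p_{>1}(1)\ge D/(3b^2)$.*

**Proof.** Let $L$ be the largest odd integer with $1+2b(L-1)\le D$. The polynomial $f(t)=T_L(t)/(tT_L'(0))$ is even and $f(0)=1$. On $[-1,1]$ we have $|tf(t)|\le1/L$, and also $|f|\le1$ because $|\sin L\theta|\le L|\sin\theta|$.

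The polynomial $F(t)=t(1-f(t)^2)^b$ is odd and divisible by $t^{2b+1}$. It satisfies
$$|F(t)-t|\le|t|\,b\,f(t)^2\le b/L.$$
Take $p=(L/b)(F-t)$. Then $p_{>1}=(L/b)F$, so $p_{>1}(1)\ge L/b-1\ge D/(3b^2)$ for large $D$. ∎

We can now combine Lemmas 8 and 11–13.

**Theorem 14 (Worst-Case Hardness).** *Assume randomized ETH. No randomized polynomial-time method has ratio $o(D)$ on forests of depth at most $D$, or ratio $o(\log M)$ on forests with at most $M$ leaves, even with one baseline.*

**Proof.** Suppose that such a method exists. We use two known results.

- If 3-SAT, under the promise of at most one solution, can be solved in randomized time $O(2^{\delta n})$ for every $\delta>0$, then so can 3-SAT (Calabro et al., 2008).
- For every $\delta>0$ there is $C$ such that any 3-CNF can be rewritten, in time $2^{\delta n}\mathrm{poly}(n)$, as an equivalent disjunction of at most $2^{\delta n}$ 3-CNFs on the same variables, each with at most $Cn$ clauses (Impagliazzo et al., 2001).

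The second step preserves the promise. So it suffices, for every $\delta>0$ and every $C$, to decide formulas with at most $Cn$ clauses and at most one solution in time $2^{O(\delta n)}$, with a hidden constant independent of $\delta$ and $C$. Repeating each decision $O(n)$ times controls the error over the whole disjunction.

Let $b=\lceil1/\delta\rceil$. By adding fewer than $b$ variables, fixed by unit clauses, we may assume that $b$ divides $n$. Take $\lambda$ from Lemma 11 and set
$$D=\big\lfloor n\min\{\lambda,1/b\}/3\big\rfloor .$$
Take $p$ from Lemma 13, and let $\Lambda=p_{>1}(1)$. Draw $j$ uniformly from $\{2b+1,\dots,D\}$ and put $Z=(D-2b)\,p_jZ_j$. Its weight is at most $W=D4^D2^{\delta n}$.

By Lemma 12, $\mathbb EZ$ is close to $0$ if the formula is unsatisfiable, and close to $p_{>1}(u)$ otherwise. In both cases the distance is at most
$$4^D\big(2^{-\lambda n}+D^22^{-n/b}\big)=o(1).$$
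Let $\nu$ be the average of $O(W^2d)$ copies of $Z$. By Lemma 2, with probability at least $0.99$ it falls under the corresponding case of Lemma 8 with $\eta=1/10$.

Since $d\le2^{2\delta n}$ and $D\le\delta n$, Lemma 3(b) realizes $\nu$ by a forest of depth at most $D$ with at most $M=2^{O(\delta n)}$ leaves. Building the forest and running the method take time $2^{O(\delta n)}$.

For fixed $\delta$ and $C$, the quantities $D$, $\log M$ and $\Lambda$ all grow linearly in $n$. Under either assumption on the method we thus have $\rho=o(n)$. For large $n$, this gives $\rho\le\Lambda/2$ and $\Lambda\ge10$. Lemma 8 then gives $\|q\|\le0.06\Lambda$ for an unsatisfiable formula and $\|q\|\ge0.44\Lambda$ for a satisfiable one. Computing $\|q\|$ decides the formula, which contradicts randomized ETH. ∎

## 6. Pairwise Interactions

At order two, the upper and lower bounds coincide exactly. Define
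$$\Lambda_D=\max\big\{|p_{>2}(1)|:\ \deg p\le D,\ |p|\le1\text{ on }[-1,1]\big\}.$$
Applying Bernstein's inequality twice to $p(\cos\theta)$ gives $|p'(0)|\le D$ and $|p''(0)|\le D^2$. For even $L$ we have $|T_L''(0)|=L^2$. Hence $\Lambda_D=D^2/2+O(D)$.

**Theorem 15 (Exact Threshold for Interactions).** *Fix $D\ge3$. The explanation $\mathrm B_2$ has ratio $\Lambda_D$ on forests of depth at most $D$. Under the noisy 3-XOR hypothesis, no randomized polynomial-time method of order two has a smaller constant ratio.*

**Proof.** Take $r$ as in Equation 3, fix $s$, and let $p(\lambda)=r(\lambda s)$. Then $(r-\mathrm B_2r)(s)=p_{>2}(1)$, whose absolute value is at most $\Lambda_D\|r\|$.

Conversely, let $\rho<\Lambda_D$. Choose a feasible rational $p$ with $\Lambda=|p_{>2}(1)|>\rho$, and $\eta>0$ with $11(1+\rho)\eta<\Lambda-\rho$. Build $\nu=\sum_{j\ge3}p_jg_j$ as in Theorem 10. By Lemma 8, it suffices to compute a number between $\|q\|$ and $10\|q\|$.

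Split $q=q_0+q_1+q_2$ by degree. Averaging and taking odd and even parts shows that $|q_0|\le\|q\|$, $\|q_1\|\le\|q\|$ and $\|q_2\|\le2\|q\|$. Write $q_2(s)=s^\top As$, with $A$ symmetric and zero on the diagonal. Since
$$v^\top Av'=q_2\big((v+v')/2\big)-q_2\big((v-v')/2\big),$$
the maximum of $v^\top Av'$ over sign vectors lies between $\|q_2\|$ and $2\|q_2\|$. A semidefinite program gives an upper bound on this maximum that is within a factor $2$ of it, in polynomial time (Alon and Naor, 2006). Adding $|q_0|+\|q_1\|$ yields the required number. ∎

We can compare this threshold with the Shapley-Taylor indices (Sundararajan et al., 2020). With the convention of Laberge and Pequignot (2022), where each pair is counted in both orders, they are
$$\Phi_{ii}=2\,\partial_i\nu(-\mathbf 1),\qquad\Phi_{ij}=\int_{-1}^1(1-t)\,\partial_i\partial_j\nu(t\mathbf 1)\,dt\quad(i\ne j).$$
The associated explanation is $\mathrm{ST}\,\nu\,(S)=\nu(\emptyset)+\sum_{i,j\in S}\Phi_{ij}$. It fixes games of degree at most two.

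**Proposition 16.** *The worst-case ratio of the Shapley-Taylor explanation at depth $D$ is $\Theta(D^2\log D)$.*

**Proof.** For a game $r$ and a set $S$, let $R(a,b)=r(a\mathbf 1_S,b\mathbf 1_{[d]\setminus S})$. Then
$$\mathrm{ST}\,r\,(S)=R(-1,-1)+2\,\partial_aR(-1,-1)+\int_{-1}^1(1-t)\,\partial_a^2R(t,t)\,dt. \tag{7}$$
Suppose that $\|r\|\le1$ and $\deg r\le D$. Markov's inequality gives $|\partial_aR|\le D^2$ and $|\partial_a^2R|\le D^4$. Differentiating $R(\cos\theta,b)$ twice and using Bernstein's inequality gives $|\partial_a^2R|\le2D^2/(1-a^2)$. The integrand is thus at most $\min\{2D^4,\,2D^2/(1+t)\}$ in absolute value. So Equation 7 is $O(D^2\log D)$, and Equation 3 gives the upper bound.

For the lower bound, apply Lemma 6 to $T_L(a)T_L(b)$ with $L=\lfloor D/2\rfloor$. After an integration by parts, Equation 7 shows that $\mathrm{ST}\,\nu\,(G)$ tends to
$$1-\int_{-1}^1T_L'(t)^2dt=1-L^2\int_0^\pi\frac{\sin^2L\theta}{\sin\theta}\,d\theta=1-2L^2\sum_{j=1}^L\frac1{2j-1}.$$
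Since $E_2(\nu)\le\|\nu\|\le1$, the ratio is $\Omega(D^2\log D)$. ∎

## 7. Extension to Groups of Features

We return to the practice of adding scores within a group. For a partition $\mathcal P$ of $[d]$ and $G\in\mathcal P$, let $\phi_G^{\mathcal P}(\nu)$ be the Shapley value of $G$ when the groups are the players. This is what Partition-TreeSHAP computes.

**Definition 17 (Grouping Error).** For $\psi\in\mathbb R^d$, let
$$\Gamma(\psi)=\max_{\mathcal P}\,\max_{G\in\mathcal P}\Big|\phi_G^{\mathcal P}(\nu)-\sum_{i\in G}\psi_i\Big|,\qquad\Gamma^*=\min_\psi\Gamma(\psi).$$

Let $\nu^\circ(s)=(\nu(s)-\nu(-s))/2$ be the odd part of the game, and let $q_\psi(s)=\frac12\sum_i\psi_is_i$.

**Lemma 18 (Grouping Is Faithfulness).** *For every $\psi$,*
$$\|\nu^\circ-q_\psi\|\le\Gamma(\psi)\le2\|\nu^\circ-q_\psi\| .$$
*Consequently $E_1(\nu^\circ)\le\Gamma^*\le2E_1(\nu^\circ)$.*

**Proof.** An even game stays even after grouping, and its Shapley values vanish by Equation 1. Also $\phi_G^{\mathcal P}(q_\psi)=\sum_{i\in G}\psi_i$. So the difference in Definition 17 equals $\phi_G^{\mathcal P}(r)$, where $r=\nu^\circ-q_\psi$. It is an average of marginal contributions of $r$, so its absolute value is at most $2\|r\|$.

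Since $r$ is odd, the two groups of the partition $\{S,[d]\setminus S\}$ receive $r(\mathbf 1)+r(s)$ and $r(\mathbf 1)-r(s)$. One of these is at least $|r(s)|$ in absolute value. The partition with a single group gives $2r(\mathbf 1)$, which covers $s=\pm\mathbf 1$. The last claim holds because a best additive approximation of an odd game can be replaced by its odd part. ∎

**Theorem 19 (Optimality of Summation).** *For every interventional game of a forest,*
$$\Gamma(\phi)\le\min\big\{\pi D+4,\ O(\log(2mM)\log(2D))\big\}\,\Gamma^* .$$
*Conversely, suppose that a randomized polynomial-time method guarantees $\Gamma(\psi)\le\rho\,\Gamma^*$. Under randomized ETH, $\rho$ is neither $o(D)$ nor $o(\log M)$. Under the noisy 3-XOR hypothesis, $\rho\ge D/2-1$ at each depth $D\ge3$.*

**Proof.** The game $\nu^\circ$ is a combination of at most $2mM$ conjunctions of width at most $D$. By Equation 2, $q_\phi=\mathrm{Sh}\,\nu^\circ$. The upper bound follows from Theorem 5 and Lemma 18.

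Conversely, Lemma 18 turns the guarantee into $\|\nu^\circ-q_\psi\|\le2\rho E_1(\nu^\circ)$. The polynomials $p$ in Theorems 10 and 14 are odd, and taking odd parts does not increase norms. So whenever $\nu$ falls under one case of Lemma 8, so does $\nu^\circ$. Both proofs then apply with $q_\psi$ in place of $q$ and $2\rho$ in place of $\rho$. ∎

Finally, the benchmark $\Gamma^*$ has a concrete meaning. Among all partitions into three groups, let $\Delta$ be the largest change in the Shapley value of one group when the other two are merged.

**Corollary 20 (Three Groups Suffice).** *For $d\ge3$, every game satisfies $\Delta/2\le\Gamma^*\le144\Delta$. For a forest of depth $D$, summed TreeSHAP values are therefore within $O(D\Delta)$ of Partition-TreeSHAP, for every group of every partition.*

**Proof.** The same sum of scores must approximate the value of a group before and after the merge, which gives the first inequality.

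For the second, let $o(S)=\nu^\circ(s)+\nu^\circ(\mathbf 1)$. This game has the same group values as $\nu$, and it satisfies $o(\emptyset)=0$ and $o(S)+o([d]\setminus S)=o([d])$. A direct computation shows that a group $G$ has value $o(G)$ in the partition $\{A\cup B,G\}$, and value
$$o(G)+\tfrac13\big(o(A\cup B)-o(A)-o(B)\big)$$
in the partition $\{A,B,G\}$. Hence $|o(A\cup B)-o(A)-o(B)|\le3\Delta$ for all disjoint $A,B$. The left side is zero if one of the three sets is empty.

A set function that vanishes at $\emptyset$ and is additive on disjoint sets up to $\varepsilon$ lies within $O(\varepsilon)$ of an additive game (Kalton and Roberts, 1983). Allowing an intercept, the distance is at most $24\varepsilon$ (Feige et al., 2017, Theorem 1.3). Thus $E_1(\nu^\circ)\le72\Delta$, and Lemma 18 and Theorem 19 conclude. ∎

## 8. Conclusion

Interventional TreeSHAP has a justification that does not rest on the Shapley axioms. It comes within $\pi D/2+2$ of the most faithful additive explanation. Under the noisy 3-XOR hypothesis, this is asymptotically within a factor $\pi/2$ of what any polynomial-time method can guarantee. Banzhaf weights remove that factor, save a logarithm on deep forests, and are exactly optimal for pairwise interactions.

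These are worst-case statements, relative to the best explanation. When interactions are strong, that explanation is itself poor, and trained forests may behave better than our hard instances. Two questions remain open. The first is the additive gap between $4\lfloor(D+1)/4\rfloor$ and $1+\sqrt{D^2+1}$. The second is whether the sharp constant follows from a worst-case assumption.
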